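\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pbs}{p_{\mathrm{BS}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\osc}{osc}

\title{Second-Order Asymptotics for Equal Risk Pricing\\ with Convex Risk Measures}
\author{Claude}
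\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marzban, Delage and Li proved that, under convex risk measures, the equal risk price of an option is the center of the fair price interval, whose ends are the values of two hedging problems. They left open whether this interval converges to the Black--Scholes price for a calibrated uncertainty set that constrains realized variance. In this paper we evaluate the center. For convex risk measures with short memory that confine realized variance to a corridor of width $\eps^2$, we express the equal risk price through Black--Scholes sensitivities and one payoff-independent dynamic program per party, with an error of order $\eps^2$ up to logarithms. For worst-case risk measures this answers the open question and shows that the center converges much faster than the ends. With $K$ rebalancing dates, the calibrated interval has width of exact order $(\log\log K/K)^{1/4}$, while the error of the equal risk price is at most of the order of its square, up to a factor $\log K$ for calls and puts. For smooth payoffs we find the exact second-order coefficient, which shows that the square is optimal.
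\end{abstract}

\section{Introduction}

In an incomplete market the writer and the buyer of an option both retain some risk after hedging, and they usually disagree on its value. Equal risk pricing (ERP), introduced by Guo and Zhu \cite{GZ}, selects the price at which their residual risks are equal. The main result of Marzban, Delage and Li \cite[Proposition 2.1]{MDL} concerns convex risk measures. If the minimal risks $\varrho^w(0)$ and $\varrho^b(0)$ of the writer and the buyer with zero initial capital are finite, then the equal risk price is
\begin{equation}\label{eq:mid}
p_0^*=\tfrac12\big(\varrho^w(0)-\varrho^b(0)\big),
\end{equation}
the center of the fair price interval (FPI) $[-\varrho^b(0),\varrho^w(0)]$. At this price each party bears the risk $\varrho^*=\frac12(\varrho^w(0)+\varrho^b(0))$.

Formula \eqref{eq:mid} leaves two dynamic programs to be solved for each payoff, and it does not say where the center lies. The experiments in \cite{MDL} suggest that more is true. For an at-the-money call with 225 rebalancing dates, their Table 2 reports the interval $[34.03,\,75.96]$. Its center is $54.99$, and the Black--Scholes price is $51.15$. The authors observe that the interval appears to converge to the Black--Scholes price, and they leave a proof open. We prove this convergence and explain why the center is much more accurate than the ends.

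Other work on ERP treats short-selling bans \cite{MZG} and numerical methods, including methods for risk measures that are not translation invariant \cite{CG1,CG2}. The closest limit theorems come from robust hedging. Black--Scholes hedging on the clock of realized variance appears in \cite{BW,SV,Ber}, and price bounds under a variance budget appear in \cite{DKM}. Abernethy et al.\ \cite{AFW,ABFW} proved that the writer's minimax price converges to the Black--Scholes price under a variance budget. Limits of robust and risk-based prices under volatility uncertainty are identified in \cite{Cri,BKS}. Bounds on the error of each end of the FPI cannot detect a cancellation between the two errors. We know of no earlier second-order result for the equal risk price in this setting.

We make three contributions.
\begin{itemize}
\item For a class of convex risk measures, which may differ between the parties, we turn \eqref{eq:mid} into an explicit formula for $p_0^*$ and $\varrho^*$ with a second-order remainder (Theorem \ref{thm:main}). The bound is uniform in the number of trading dates and covers calls and puts.
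\item When the parties share a risk measure in this class that is invariant under reflection, the first-order term of $p_0^*$ vanishes (Corollary \ref{cor:sym}). For the uncertainty set of \cite{MDL}, the FPI converges at rate $\eps$ and its center at rate $\eps^2$, up to one logarithm (Corollary \ref{cor:conv}).
\item Under the calibration rule of \cite{MDL} we find the exact leading term of $\varrho^*$ and, for smooth payoffs, the exact second-order term of $p_0^*$ (Theorem \ref{thm:exact} and Proposition \ref{prop:cal}).
\end{itemize}

Section \ref{sec:model} describes the model, Section \ref{sec:formula} gives the general formula, and Section \ref{sec:worst} treats worst-case risk measures. Section \ref{sec:concl} concludes. The proofs are in the appendices. They use Lindeberg's telescoping argument, a self-bounding step in the spirit of Bolthausen \cite{Bol}, and a corrector of the kind used in homogenization \cite{Ev}.

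\section{The Equal Risk Pricing Framework on a Variance Corridor}\label{sec:model}

\subsection{The Market Model}

The interest rate is zero and the asset price is $S_k=S_0\prod_{i\le k}(1+r_i)$ for $k=0,\dots,K$. Write $Y_k=\log(S_k/S_0)$ and $q_k=\sum_{i\le k}r_i^2$. Fix a total variance $v>0$. For a large integer $n$, put
\[
\eps=\sqrt{v/n},\qquad t_j=j\eps^2,\qquad \ell=\log(1/\eps).
\]

\begin{definition}(Variance corridor)
A variance corridor of mesh $\eps$ is a set $\U=\{r\in\R^K: l_k\le q_k\le u_k\text{ for all }k\}$, where $l_k\le u_k$ are nondecreasing sequences with $l_0=u_0=0$, $l_K\le v\le u_K$ and $u_k-l_{k-1}\le\eps^2$.
\end{definition}

After a history with $q_k=q$, the next return ranges over the nonempty symmetric set
\[
\cR_k(q)=\{x: l_{k+1}\le q+x^2\le u_{k+1}\}\subset[-\eps,\eps].
\]
We fix dates $0=k_0\le\dots\le k_n=K$ such that $|q_{k_j}-t_j|\le\eps^2$ on $\U$. One possible choice is $k_j=\min\{k:u_k\ge t_j\}$ for $j<n$. \emph{Block} $j$ consists of the dates $k_j<k\le k_{j+1}$. Its realized variance $\Delta q_j=q_{k_{j+1}}-q_{k_j}$ is at most $3\eps^2$.

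\subsection{Convex Risk Measures with Short Memory}

As in \cite{MDL}, risk measures act on losses and are one-step decomposable.

\begin{definition}(Risk measure on $\U$)
A risk measure on $\U$ is a composition $\rho=\rho_0\circ\dots\circ\rho_{K-1}$. For each history $r_{1:k}$, the map $\rho_k(\cdot,r_{1:k})$ is a normalized, monotone, translation invariant and convex functional of bounded functions on $\cR_k(q_k)$. We require the market risk $\inf_\zeta\rho_k(-\zeta r_{k+1},r_{1:k})$ to be a bounded function of the history. We call $\rho$ coherent if every $\rho_k$ is positively homogeneous.\footnote{If $\rho_k$ is defined only on Borel functions, we require it to map jointly Borel functions to Borel functions of the history. Infima over $\zeta$ can be restricted to rationals, so all functions to which we apply $\rho_k$ are then Borel. The worst-case measure needs no measurability.}
\end{definition}

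Define
\[
\cE_k(Z)=\inf_{\zeta\in\R}\rho_k(Z-\zeta r_{k+1}),\qquad \cE_{k,k'}=\cE_k\circ\dots\circ\cE_{k'-1},\qquad \cE=\cE_{0,K}.
\]
For a European payoff $f(S_K)$, the minimal risks are given by the Bellman equations of \cite[Proposition 3.1]{MDL}:
\[
\varrho^w(0)=\cE^w(f(S_K)),\qquad \varrho^b(0)=\cE^b(-f(S_K)).
\]
These equations and \eqref{eq:mid} are our starting point.

The worst-case measure $\rho=\sup_\U$ is obtained by letting $\rho_k$ be the supremum over $\cR_k(q_k)$. We denote its operators by $\bar\cE$. Let $\cM$ be the set of finitely supported laws on $\U$ under which the returns are martingale differences. The next lemma is a standard form of superhedging duality.

\begin{lemma}\label{lem:dual}
For bounded $F$ we have $\bar\cE(F)=\sup_{Q\in\cM}\E_QF$, and the analogous formula holds for $\bar\cE_{k,k'}$ after each history. Every risk measure on $\U$ satisfies
\[
|\cE(F)-\cE(F')|\le\sup_{Q\in\cM}|\E_Q(F-F')|.
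\]
\end{lemma}

A party's preferences will enter our formula only through its hedged risk for the sum of cubed returns,
\[
W_k(a,r)=\cE_{k,K}\Big(a\sum_{i>k}r_i^3\Big)(r_{1:k}),\qquad a\in\R.
\]

\begin{assumption}\label{ass:mem}(Short memory)
There is $M\ge1$ such that, for all $k$ and all $r,r'\in\U$, the function $a\mapsto W_k(a,r)-W_k(a,r')$ is $M\eps^3$-Lipschitz.
\end{assumption}

The cubed returns of one block sum to $O(\eps^3)$. The assumption thus limits the influence of the past to that of a bounded number of blocks.

\begin{proposition}\label{prop:mem}
Assumption \ref{ass:mem} holds with $M=2$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\rho$ is the worst-case measure on any variance corridor. Here $W_k(a,r)=|a|\,\omega_k(q_k)$, where $\omega_K=0$ and
\[
\omega_k(q)=\inf_\zeta\sup_{x\in\cR_k(q)}\{x^3-\zeta x+\omega_{k+1}(q+x^2)\}.
\]
\item[(b)] There is a set of renewal dates, including $0$ and $K$, at which $l_k=u_k$. This value grows by at most $\eps^2$ between consecutive renewal dates, and $\rho_k$ depends on the history only through the returns after the latest renewal date.
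\end{enumerate}
\end{proposition}

Case (b) allows arbitrary convex one-step measures, such as conditional value-at-risk and entropic risk.

\section{An Asymptotic Formula for the Equal Risk Price}\label{sec:formula}

Write the payoff as $g(Y_K)$, where $g(y)=f(S_0e^y)$ is continuous, and let $D=d/dy$. Fix $\lambda\ge1$ and set
\[
\|g\|_p=\sum_{\nu=0}^p\int e^{-\lambda|y|}\,|D^\nu g|(dy),
\]
where the derivatives may be measures. Calls and puts have $\|g\|_2<\infty$ for $\lambda=2$.

Let $B$ be a Brownian motion with drift $-1/2$ started at zero, and let $P_\tau g(y)=\E g(y+B_\tau)$. The Black--Scholes price is $\pbs=P_vg(0)$. We use the operators
\[
L=\tfrac12(D^2-D),\qquad \cA=-\tfrac13(D^3-D),\qquad \cB=\tfrac14(D^4-D),
\]
and the sensitivity $A_t=\cA P_{v-t}g$. For a risk measure on $\U$, choose any reference path $\bar r\in\U$ and define
\[
H_j(a)=W_{k_j}(a,\bar r)-W_{k_{j+1}}(a,\bar r),\qquad
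\Lambda(g)=\sum_{j<n}\E\,H_j\big(A_{t_j}(B_{t_j})\big).
\]
The functions $H_j$ do not depend on the payoff. Once they are known, $\Lambda(g)$ is a sum of one-dimensional Gaussian integrals.

\begin{theorem}\label{thm:main}
There are $C,\eps_0>0$, depending only on $v$ and $\lambda$, with the following property. Let $\U$ have mesh $\eps\le\eps_0$, and let $\rho^w$ and $\rho^b$ be risk measures on $\U$ that satisfy Assumption \ref{ass:mem}. Then, for $p\in\{2,3\}$,
\[
\Big|p_0^*-\pbs-\frac{\Lambda^w(g)-\Lambda^b(-g)}2\Big|
+\Big|\varrho^*-\frac{\Lambda^w(g)+\Lambda^b(-g)}2\Big|
\le CM\|g\|_p\,\eps^2\ell^{\,4-p}.
\]
If both measures are coherent, $\ell^{\,4-p}$ can be replaced by $\ell^{\,3-p}$.
\end{theorem}

We call $\rho$ \emph{reflection invariant} if $\rho_k(Z,r_{1:k})=\rho_k(Z(-\,\cdot),-r_{1:k})$ for all $k$, $Z$ and $r$.

\begin{corollary}\label{cor:sym}
In Theorem \ref{thm:main}, suppose that $\rho^w=\rho^b$ is reflection invariant. Then $|p_0^*-\pbs|\le CM\|g\|_p\,\eps^2\ell^{\,4-p}$, with $\ell^{\,3-p}$ in the coherent case.
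\end{corollary}

The reason is as follows. After delta hedging, the leading residual is a weighted sum of cubed returns. It has opposite signs for the two parties, but reflection invariance and short memory make them charge nearly the same amount for it. The two charges cancel in \eqref{eq:mid}.

\section{Comparison with Black--Scholes under Worst-case Risk Measures}\label{sec:worst}

\subsection{Convergence of the Fair Price Interval}

In \cite[Section 4.2]{MDL}, the horizon is divided into $I$ intervals of $N$ periods, so that $K=IN$. Both parties use the worst-case measure on
\[
\U_2=\big\{r:|q_{sN}-sh|\le\Gamma\sqrt{sN},\ s=1,\dots,I\big\},\qquad h=v/I,\quad v=\sigma^2T.
\]
Put $\delta=\Gamma\sqrt K$, $l_{sN}=(sh-\delta\sqrt{s/I})^+$ and $u_{sN}=sh+\delta\sqrt{s/I}$. At other dates, take $l_k$ from the preceding multiple of $N$ and $u_k$ from the next. This makes $\U_2$ a variance corridor with $n=\lfloor v/(h+2\delta)\rfloor$. Thus $\eps^2\sim h+2\delta$ when $h+\delta\to0$. We use the block dates $k_j=N\lfloor t_j/h\rfloor$.

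\begin{corollary}\label{cor:conv}
For the worst-case measure on $\U_2$, or on any variance corridor of mesh $\eps\le\eps_0$, both ends of the FPI lie within $C\|g\|_2\,\eps$ of $\pbs$. Moreover,
\[
|p_0^*-\pbs|\le C\eps^2\min\{\ell\|g\|_2,\ \|g\|_3\}.
\]
In particular, if $\|g\|_2<\infty$, the FPI for $\U_2$ converges to $\pbs$ whenever $I\to\infty$ and $\Gamma\sqrt K\to0$.
\end{corollary}

\subsection{Exact Rates}

We now consider the regime
\begin{equation}\label{eq:regime}
N\to\infty,\qquad\delta\to0,\qquad h/\delta\to0.
\end{equation}
Let $\alpha(t)=\E|A_t(B_t)|$ and $\beta(t)=(t/v)^{1/4}$. We call $g$ \emph{smooth} if it is infinitely differentiable and each derivative grows at most exponentially.

\begin{theorem}\label{thm:exact}
Consider the worst-case measure on $\U_2$ under \eqref{eq:regime}.
\begin{enumerate}
\item[(i)] If $\|g\|_2<\infty$, the half-width of the FPI is $\varrho^*=\eps\int_0^v\beta(t)\alpha(t)\,dt+o(\eps)$.
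\item[(ii)] If $g$ is smooth and $\cA g\not\equiv0$, then $p_0^*=\pbs+\Xi(g)\,\eps^2+o(\eps^2)$, where
\[
\Xi(g)=\frac{2v}3\,\cB P_vg(0)+\int_0^v\!\!\int_0^t\beta(s)\beta(t)\,
\E\Big[\sgn\big(A_s(B_s)\big)\,\big(\cA P_{t-s}|A_t|\big)(B_s)\Big]\,ds\,dt.
\]
\end{enumerate}
\end{theorem}

The integral in (i) is positive for calls and puts. The condition $\cA g\not\equiv0$ only excludes payoffs $f(x)$ in the span of $1$, $x$ and $1/x$.

\begin{example}
The log contract $g(y)=-y$ has $A_t\equiv-1/3$ and $\cB P_vg\equiv1/4$. The double integral vanishes, so
\[
\varrho^*\sim\frac{4v}{15}\,\eps,\qquad p_0^*-\pbs\sim\frac v6\,\eps^2 .
\]
Hence the powers of $\eps$ in Theorem \ref{thm:main} and Corollaries \ref{cor:sym} and \ref{cor:conv} cannot be improved.
\end{example}

The calibration rule of \cite{MDL} takes $I=N=\sqrt K$ and chooses $\Gamma$ so that $\U_2$ contains 95\% of the paths of a geometric Brownian motion. The following estimate, which is of Darling--Erd\H{o}s type \cite{DE}, shows that this rule satisfies \eqref{eq:regime}.

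\begin{proposition}\label{prop:cal}
Let the $\log(1+r_k)$ be independent normal variables with mean $\mu T/K$ and variance $v/K$, and let $I=N=\sqrt K$. Let $\Gamma$ be the smallest value for which $\mathbb P(\U_2)$ reaches a fixed level in $(0,1)$. Then $\Gamma\sim2v\sqrt{\log\log K}/K$. Consequently \eqref{eq:regime} holds, and
\[
\eps^2\sim4v\sqrt{(\log\log K)/K}.
\]
\end{proposition}

For a call or a put, the calibrated FPI therefore has width of exact order $(\log\log K/K)^{1/4}$, whereas
\[
p_0^*-\pbs=O\big(K^{-1/2}\log K\,\sqrt{\log\log K}\big).
\]

\subsection{The Case of American Options}

These conclusions extend to American options with convex payoff $f$, priced without commitment as in \cite{MDL}. There the writer hedges against the worst exercise time $\tau$ and the buyer chooses the best one. Merton's argument \cite{Mer} shows that both minimal risks equal their European values.

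Indeed, $f(S_K)\ge f(S_\tau)+f'(S_\tau)(S_K-S_\tau)$ for any subgradient $f'$. A writer who follows a European hedge and sells $f'(S_\tau)$ additional shares at exercise loses no more, on any path, than the European writer. A buyer who sells $f'(S_\tau)$ shares at $\tau$ and waits until maturity does at least as well as by exercising. The choice $\tau=K$ gives the reverse inequalities.

\section{Conclusion}\label{sec:concl}

The midpoint formula \eqref{eq:mid} holds for all convex risk measures. On a variance corridor, and under short memory, we have evaluated that midpoint up to a second-order remainder. For the worst-case measure of \cite{MDL}, this proves convergence to the Black--Scholes price and shows that the error of the equal risk price is essentially the square of the width of the FPI. The exponent is optimal. We have not determined whether the logarithm is needed for calls and puts, and we have not treated path-dependent payoffs.

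\appendix

\section{Proofs for Section \ref{sec:model}}

\subsection{Proof of Lemma \ref{lem:dual}}

Let $Z$ be bounded on $\cR=\cR_k(q)$. The supremum of $\E Z$ over centered, finitely supported laws on $\cR$ is the value at $0$ of the concave envelope of $Z$. Either $\cR=\{0\}$, or $0$ is interior to the convex hull of $\cR$ and the envelope has a supporting line there. In both cases this value equals $\inf_\zeta\sup_{x\in\cR}(Z(x)-\zeta x)$. Backward induction gives the first claim.

If $Z\le Z'+c+\zeta r_{k+1}$ on $\cR$, then $\cE_k(Z)\le\cE_k(Z')+c$. Hence $\cE_k(Z)-\cE_k(Z')\le\bar\cE_k(Z-Z')$. Iterating gives $\cE(F)-\cE(F')\le\bar\cE(F-F')$. Exchanging $F$ and $F'$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:mem}}

(a) The formula for $W_k$ follows from positive homogeneity and the symmetry of $\cR_k(q)$. Averaging over $\pm x$ in the recursion gives
\begin{equation}\label{eq:reach}
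\omega_k(q')\ge\omega_{k+1}(q'+x^2)\qquad\text{for all }x\in\cR_k(q').
\end{equation}
We prove by backward induction that, for $q,q'\in[l_k,u_k]$,
\[
\omega_k(q)\le\omega_k(q')+\eps^3+\eps(q'-q)^+ .
\]
Taking $\zeta=0$, it suffices to bound $x^3+\omega_{k+1}(q+x^2)$ for $x\in\cR_k(q)$.

If $q+x^2\ge q'$, this state can also be reached from $q'$, and \eqref{eq:reach} gives the bound $\eps^3+\omega_k(q')$. Otherwise $l_{k+1}\le q+x^2<q'\le u_{k+1}$, so $0\in\cR_k(q')$. The induction hypothesis and \eqref{eq:reach} then give the bound
\[
\eps x^2+\omega_{k+1}(q')+\eps^3+\eps(q'-q-x^2)\le\omega_k(q')+\eps^3+\eps(q'-q).
\]
Since $|q-q'|\le\eps^2$, we conclude that $|\omega_k(q)-\omega_k(q')|\le2\eps^3$.

(b) Let $k'\ge k$ be the next renewal date. Then $W_{k'}(a,\cdot)$ does not depend on the history, and $W_k=W_{k'}+\cE_{k,k'}(a\sum_{k<i\le k'}r_i^3)$. The last term is $\eps^3$-Lipschitz in $a$, by monotonicity and translation invariance. \qed

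\section{Proofs for Section \ref{sec:formula}}

Fix $Q\in\cM$. Expectations of functions of the returns are taken under $Q$, and $\E_j$ denotes conditioning on $r_{1:k_j}$. In this appendix, constants $C$ depend only on $v$ and $\lambda$. Put
\[
y_j=Y_{k_j},\qquad R_j=\max_{k_j\le k\le k_{j+1}}|Y_k-y_j|,\qquad c_j=\sum_{k_j<k\le k_{j+1}}r_k^3,
\]
so that $|c_j|\le3\eps^3$. We use a smoothing scale $\eta\in[2\eps,1/(2\lambda)]$ and define
\[
\psi(y)=\eta^{-1}e^{-|y|/\eta},\qquad G_j=\sup_z e^{\lambda|z|}\,\E\psi(y_j-z)<\infty .
\]
Thus $\E(\psi*m)(y_j)\le G_j\|m\|_0$ for every nonnegative measure $m$.

\subsection{Preliminary Estimates}

\noindent\textbf{Gaussian estimates.} Differentiating the Gaussian kernel and using $e^{-\lambda|y|}\le e^{-\lambda|z|}e^{\lambda|y-z|}$ gives, for $0<\tau\le v+1$,
\begin{equation}\label{eq:heat}
\|P_\tau g\|_\nu\le C\tau^{-(\nu-p)^+/2}\|g\|_p,\qquad |P_\tau g(0)|\le C\tau^{-1/2}\|g\|_0 .
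\end{equation}
For $\tau\le2\eta^2$ and $p\in\{1,2\}$ we also have
\begin{equation}\label{eq:smooth}
|P_\tau g-g|\le C\eta^p\,\psi*\sum_{\nu\le p}|D^\nu g|.
\end{equation}
For $p=1$ this follows from $\mathbb P(|B_\tau|\ge x)\le Ce^{-x/\eta}$. For $p=2$, write $P_\tau g-g=\int_0^\tau P_sLg\,ds$ and bound the density of $B_s$ by $Cs^{-1/2}e^{-|x|/\eta}$.

For $\varphi\in C^2$, the distribution $D^2|\varphi|+|\varphi''|$ is nonnegative (Kato's inequality). Integrating it against $1/\cosh(\lambda y)$ and moving the derivatives onto this weight yields
\begin{equation}\label{eq:kato}
\big\||\varphi|\big\|_2\le C\|\varphi\|_2 .
\end{equation}

\noindent\textbf{Sums.} For nonincreasing $\theta\ge0$, Chebyshev's sum inequality gives
\begin{equation}\label{eq:sum}
\sum_{j<i}(t_j+\eta^2)^{-1/2}\,\theta(t_i-t_j)\le C(t_i+\eta^2)^{-1/2}\sum_{j=1}^i\theta(t_j),
\end{equation}
because the average of the first factor is at most $\min\{\eta^{-1},2t_i^{-1/2}\}$.

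\medskip\noindent\textbf{Movement within a block.} If $|b|\le1/(2\eps)$, then $\prod(1+br_k)$ is a nonnegative martingale that dominates $\exp(b\sum r_k-b^2\sum r_k^2)$. Also $|\log(1+r_k)-r_k|\le r_k^2$. The maximal inequality with $b=\pm1/(2\eps)$ therefore gives
\begin{equation}\label{eq:tail}
Q(R_j\ge x\mid r_{1:k_j})\le Ce^{-x/(2\eps)}\le Ce^{-x/\eta}.
\end{equation}
For $\varphi\in C^1$ we have $|\varphi|\le C\psi*(|\varphi|+\eta|\varphi'|)$. Integrating $\varphi'$ and using \eqref{eq:tail}, we also have
\[
\E_j\sup_{|y-y_j|\le R_j}|\varphi(y)-\varphi(y_j)|\le C\eta\,(\psi*|\varphi'|)(y_j).
\]
Define the random box $\cD_j(s)=\{(y,\tau):|y-y_j|\le R_j,\ s\le\tau\le s+2\eta^2\}$ and put $\varphi_\tau=D^\nu P_\tau g$. Since $\partial_\tau\varphi_\tau=L\varphi_\tau$, the last two bounds show that the expected supremum of $|\varphi_\tau(y)|$ on the box is at most
\[
CG_j\sum_{e=0}^3\eta^e\sup_\tau\|\varphi_\tau\|_e.
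\]
The expected oscillation obeys the same bound without the term $e=0$. By \eqref{eq:heat},
\begin{align}
\E\sup_{\cD_j(s)}|D^\nu P_\tau g(y)|&\le CG_j(1+\eta/\sqrt s)^3\,s^{-(\nu-p)^+/2}\|g\|_p,\label{eq:sup}\\
\E\osc_{\cD_j(s)}D^\nu P_\tau g(y)&\le CG_j(1+\eta/\sqrt s)^3\,\eta\,s^{-(\nu+1-p)^+/2}\|g\|_p.\label{eq:osc}
\end{align}

\noindent\textbf{One trading period.} Let $\Phi(x)=P_{\tau-x^2}g(y+\log(1+x))$. Differentiation in $x$ acts as $(1+x)^{-1}D-2xL$. By induction, $\Phi^{(e)}(x)$ is a combination of the derivatives $D^\nu P_{\tau-x^2}g$ with $\nu\le2e$, and the coefficient of order $\nu$ is $x^{(\nu-e)^+}$ times a smooth function. The Taylor polynomial of degree four of $\Phi$ is
\begin{equation}\label{eq:taylor}
\big(1+xD+x^3\cA+x^4(\cB+D\cA)\big)P_\tau g(y).
\end{equation}
It suffices to check this for $g=e^{by}$, where it follows from
\[
(1+x)^be^{-x^2(b^2-b)/2}=(1+bx)\exp\Big(-\frac{b^3-b}3x^3+\frac{b^4-b}4x^4+O(x^5)\Big).
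\]

Fix a horizon $i\le n$ and put $V_k=P_{t_i+\eta^2-q_k}g(Y_k)$ for $k\le k_i$. During block $j<i$, the arguments stay in $\cD_j(t_i-t_j+\eta^2/2)$. The linear term in \eqref{eq:taylor} has mean zero, and there is no quadratic term. We bound the third-order remainder by \eqref{eq:sup}. Each derivative beyond the third costs a factor $s^{-1/2}\le\eps^{-1}$ and comes with a factor $|x|\le\eps$. Hence, for $p\in\{0,1,2\}$,
\begin{equation}\label{eq:block}
|\E(V_{k_{j+1}}-V_{k_j})|\le C\eps^3G_j(t_i-t_j+\eta^2)^{-(3-p)/2}\|g\|_p .
\end{equation}
All constants so far are independent of $\eta$.

\subsection{Expansions that Are Uniform over Martingale Laws}

The first lemma shows that no law in $\cM$ can concentrate the price near a kink of the payoff.

\begin{lemma}\label{lem:density}
There is $\Theta=\Theta(v,\lambda)\ge2$ such that, for $\eta=\Theta\eps$ and small $\eps$, we have $G_i\le C(t_i+\eta^2)^{-1/2}$ for all $i$.
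\end{lemma}

\begin{proof}
Take $g=\psi(\cdot-z)$, so that $\|g\|_0\le Ce^{-\lambda|z|}$. Since $\psi(y+x)\ge\psi(y)e^{-|x|/\eta}$, we have $g\le CP_\tau g$ for $\tau\le2\eta^2$. Thus $g(y_i)\le CV_{k_i}$. Bound $V_0$ by \eqref{eq:heat} and sum \eqref{eq:block} with $p=0$. This gives
\[
G_i\le C(t_i+\eta^2)^{-1/2}+C\eps^3\sum_{j<i}G_j(t_i-t_j+\eta^2)^{-3/2}.
\]
Let $G^*=\max_iG_i(t_i+\eta^2)^{1/2}$, which is finite. By \eqref{eq:sum} and $\eps^2\sum_{j\ge1}(t_j+\eta^2)^{-3/2}\le2/\eta$, we get $G^*\le C+C(\eps/\eta)G^*$. Now choose $\Theta\ge2C$.
\end{proof}

From now on $\eta=\Theta\eps$.

\begin{lemma}\label{lem:expand}
For continuous $g$, $1\le i\le n$ and $p\in\{2,3\}$,
\begin{align}
|\E g(y_i)-P_{t_i}g(0)|&\le C\eps\,t_i^{-1/2}\min\big\{\ell\|g\|_1,\ \|g\|_1+(\|g\|_0\|g\|_2)^{1/2}\big\},\label{eq:first}\\
\Big|\E\Big[g(y_i)-\sum_{j<i}\cA P_{t_i-t_j}g(y_j)\,c_j\Big]-P_{t_i}g(0)\Big|&\le C\eps^2\ell^{\,3-p}\,t_i^{-1/2}\|g\|_p.\label{eq:second}
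\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:heat}, \eqref{eq:smooth} and Lemma \ref{lem:density},
\begin{equation}\label{eq:ends}
\E|V_{k_i}-g(y_i)|+|V_0-P_{t_i}g(0)|\le C\eps^e\,t_i^{-1/2}\|g\|_e,\qquad e=1,2.
\end{equation}
For \eqref{eq:first}, take $e=1$ and sum \eqref{eq:block} using \eqref{eq:sum}. Taking $p=1$ in \eqref{eq:block} gives the first bound, since $\eps^2\sum_{j=1}^nt_j^{-1}\le C\ell$. Taking the better of $p=0$ and $p=2$ in each block gives the second, since
\[
\int_0^\infty\min\{t^{-3/2}\|g\|_0,\ t^{-1/2}\|g\|_2\}\,dt=4(\|g\|_0\|g\|_2)^{1/2}.
\]

For \eqref{eq:second}, keep the cubic term in \eqref{eq:taylor}. The box $\cD_j(t_i-t_j)$ contains the arguments of $V$ during block $j$, as well as the point $(y_j,t_i-t_j)$. Bound the fourth-order remainder by \eqref{eq:sup}, and freeze the cubic coefficient at that point using \eqref{eq:osc}. Since $\eta/\sqrt{t_i-t_j}\le\Theta$, we obtain
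\[
\big|\E[V_{k_{j+1}}-V_{k_j}-\cA P_{t_i-t_j}g(y_j)c_j]\big|\le C\eps^4G_j(t_i-t_j)^{-(4-p)/2}\|g\|_p.
\]
Sum this using \eqref{eq:sum}, and apply \eqref{eq:ends} with $e=2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:mid} and the formula for $\varrho^*$, it suffices to bound $|\cE(g(Y_K))-\pbs-\Lambda(g)|$ for a single risk measure. We then apply the bound to $(\rho^w,g)$ and to $(\rho^b,-g)$.

\medskip\noindent\textbf{Step 1 (A claim with zero hedged risk).} Put
\[
a_j=A_{t_j}(y_j),\qquad Z_j=W_{k_j}(a_j,r)-W_{k_{j+1}}(a_j,r)-a_jc_j .
\]
The coefficient $a_j$ is known at date $k_j$, and the operators act history by history. The definition of $W$ and translation invariance therefore give $\cE_{k_j,k_{j+1}}(-Z_j)=0$. By backward induction,
\begin{equation}\label{eq:zero}
\cE\Big(-\sum_{j<n}Z_j\Big)=0 .
\end{equation}
Let $\chi_j(a)=W_{k_j}(a,r)-W_{k_j}(a,\bar r)$. This function is $M\eps^3$-Lipschitz, and $\chi_0=\chi_n=0$. Summation by parts gives
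\begin{equation}\label{eq:parts}
\sum_{j<n}(a_jc_j+Z_j)=\sum_{j<n}H_j(a_j)+\sum_{j=1}^{n-1}\big(\chi_j(a_j)-\chi_j(a_{j-1})\big).
\end{equation}

\noindent\textbf{Step 2 (The second sum in \eqref{eq:parts}).} For $j\le n-2$, apply \eqref{eq:osc} on $\cD_j(v-t_{j+1})$ and use $v-t_{j+1}\ge(v-t_j)/2$. This gives
\[
\E|a_{j+1}-a_j|\le C\eps G_j(v-t_j)^{-(4-p)/2}\|g\|_p.
\]
By \eqref{eq:sum}, the second sum has expected absolute value at most $CM\eps^2\ell^{\,3-p}\|g\|_p$.

\medskip\noindent\textbf{Step 3 (The first sum in \eqref{eq:parts}).} We have $H_j(a)=\cE_{k_j,k_{j+1}}(ac_j+\chi_{j+1}(a))$, evaluated at the history $\bar r_{1:k_j}$. Hence $H_j$ is $(3+M)\eps^3$-Lipschitz. By \eqref{eq:heat}, the function $g_j=H_j\circ A_{t_j}-H_j(0)$ satisfies
\begin{equation}\label{eq:gj}
\|g_j\|_\nu\le CM\eps^3(v-t_j)^{-(3+\nu-p)/2}\|g\|_p,\qquad\nu=0,1.
\end{equation}
For $1\le j<n$, the first bound in \eqref{eq:first} now yields
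\[
\big|\E H_j(a_j)-\E H_j(A_{t_j}(B_{t_j}))\big|\le CM\eps^4\ell\;t_j^{-1/2}(v-t_j)^{-(4-p)/2}\|g\|_p.
\]
For $j=0$ the difference is zero. The sum over $j$ is at most $CM\eps^2\ell^{\,4-p}\|g\|_p$.

If $\rho$ is coherent, then $H_j$ is positively homogeneous. It is therefore a combination of $a$ and $|a|$, with coefficients bounded by $(3+M)\eps^3$. By \eqref{eq:kato}, the estimate \eqref{eq:gj} then also holds for $\nu=2$, and the second bound in \eqref{eq:first} removes one factor $\ell$.

\medskip\noindent\textbf{Step 4 (Comparison).} Combining these estimates with \eqref{eq:second} for $i=n$ gives
\begin{equation}\label{eq:uniform}
\sup_{Q\in\cM}\Big|\E_Q\Big[g(Y_K)+\sum_{j<n}Z_j\Big]-\pbs-\Lambda(g)\Big|\le CM\eps^2\ell^{\,4-p}\|g\|_p,
\end{equation}
with $\ell^{\,3-p}$ in the coherent case. Apply Lemma \ref{lem:dual} to $F=g(Y_K)$ and $F'=\pbs+\Lambda(g)-\sum_jZ_j$. By \eqref{eq:zero}, $\cE(F')=\pbs+\Lambda(g)$, which proves the theorem. \qed

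\subsection{Proof of Corollary \ref{cor:sym}}

Reflection invariance and backward induction give $W_k(-a,-r)=W_k(a,r)$. Use a reference path $\bar r$ for the writer and $-\bar r$ for the buyer. Then $H_j^b(-a)=H_j^w(a)$, so $\Lambda^b(-g)=\Lambda^w(g)$. \qed

\section{Proofs for Section \ref{sec:worst}}

For the worst-case measure, write $\Omega_j=\omega_{k_j}(q_{k_j})$ and $\mu_j=H_j(1)$. Then $H_j(a)=\mu_j|a|$, $|\mu_j|\le5\eps^3$, and
\begin{equation}\label{eq:Lambda}
\Lambda(g)=\Lambda(-g)=\sum_{j<n}\mu_j\,\alpha(t_j).
\end{equation}

\subsection{Proof of Corollary \ref{cor:conv}}

The process $A_t(B_t)$ is a martingale on $[0,v)$, so $\alpha$ is nondecreasing. Applying \eqref{eq:heat} for $t\ge v/2$ therefore gives $\alpha(t)\le C(v-t)^{-1/2}\|g\|_2$ on all of $[0,v)$. By \eqref{eq:Lambda}, $|\Lambda(g)|\le C\eps\|g\|_2$. The coherent case of Theorem \ref{thm:main} and Proposition \ref{prop:mem}(a) now give all the claims. \qed

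\subsection{Proof of Theorem \ref{thm:exact}(i)}

From now on we assume \eqref{eq:regime}, and constants may depend on $g$. The returns in block $j$ satisfy
\[
|r_k|\le J_j:=\big(h+2\delta\sqrt{t_{j+1}/v}\big)^{1/2}=\eps\beta(t_j)+o(\eps).
\]
Since $|q_{k_j}-t_j|\le\eps^2$, a Riemann sum approximation gives, uniformly in $j$ and on $\U_2$,
\begin{equation}\label{eq:riemann}
\sum_{j\le i<n}J_i\,\Delta q_i=\eps\int_{t_j}^v\beta+o(\eps).
\end{equation}

\begin{lemma}\label{lem:cubes}
Uniformly in $j$ and $r\in\U_2$,
\[
\Omega_j-\Omega_{j+1}\ge(1-o(1))\sum_{k_j<k\le k_{j+1}}|r_k|^3,\qquad\Omega_j=\eps\int_{t_j}^v\beta+o(\eps).
\]
\end{lemma}

\begin{proof}
We first construct $N$ martingale differences whose squares sum to $1$. Let $b=N^{-3/4}$, and let $w$ denote the variance not yet used. In each of the first $N-1$ periods, move by $\sqrt w$ with probability $b/(b+\sqrt w)\ge b/2$, and by $-b$ otherwise. After an upward move, all moves are zero. If no upward move has occurred, the last move is $\pm\sqrt w$ with equal probabilities. The expected sum of cubes is at least
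\[
(1-e^{-(N-1)b/2})(1-Nb^2)^{3/2}-Nb^3=1-o(1).
\]

Now prescribe nondecreasing values $\tilde q_s\in[l_{sN},u_{sN}]$, starting from the current state. Scale the construction in each interval. This gives a martingale continuation for which $q_{sN}=\tilde q_s$ surely, and whose expected sum of cubes is at least $(1-o(1))\sum_s(\tilde q_s-\tilde q_{s-1})^{3/2}$.

For the first claim, take the values of the given path $r$ during block $j$. Apply Lemma \ref{lem:dual} to $\Omega_j=\bar\cE_{k_j,k_{j+1}}(c_j+\Omega_{j+1})$, and use $(\sum r_k^2)^{3/2}\ge\sum|r_k|^3$ in each interval.

The upper bound in the second claim follows from \eqref{eq:riemann}. For the lower bound, set $\tilde q_s=\tilde q_{s-1}$ if $\tilde q_{s-1}\ge l_{sN}$, and $\tilde q_s=u_{sN}$ otherwise. Each nonzero increment is at least $2\delta\sqrt{s/I}$. Hence
\[
\sum_s(\tilde q_s-\tilde q_{s-1})^{3/2}\ge\sqrt{2\delta}\sum_s\beta(sh)(\tilde q_s-\tilde q_{s-1})=\eps\int_{t_j}^v\beta+o(\eps).\qedhere
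\]
\end{proof}

Let $\beta_\eps$ be the step function equal to $\mu_j/\eps^3$ on $[t_j,t_{j+1})$. It is bounded, and by Lemma \ref{lem:cubes} its primitive converges to that of $\beta$. Therefore
\begin{equation}\label{eq:weak}
\int_0^v\beta_\eps\varphi_\eps\to\int_0^v\beta\varphi\qquad\text{whenever }\varphi_\eps\to\varphi\text{ in }L^1(0,v).
\end{equation}
The step functions with values $\alpha(t_j)$ converge to $\alpha$ in $L^1$, because $\alpha$ is nondecreasing and integrable. Part (i) follows from \eqref{eq:Lambda}, \eqref{eq:weak} and Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:exact}(ii)}

Choose $\lambda$ so that the derivatives of $g$ up to order $10$ are $O(e^{(\lambda-1)|y|})$. The martingales used for \eqref{eq:tail}, now with $b$ fixed, show that every exponential moment of $\max_k|Y_k|$ is bounded uniformly in $Q$ as $\eps\to0$. All moments of $R_j/\eps$ are bounded as well. Below, an estimate $O(\cdot)$ for a random variable holds in every $L^e(Q)$ with $e<\infty$, uniformly in $j$ and $Q$.

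Put $a_n=\cA g(Y_K)$, $\chi_j=\chi_j(1)$ and $\varsigma_j=\sgn a_j$, with $\sgn0=1$. Define
\[
z_j=\Omega_j-\Omega_{j+1}-\varsigma_jc_j,\qquad\Sigma(Q)=\E\sum_{j<n}|a_j|z_j=\E\sum_{j<n}Z_j .
\]
We have $|z_j|\le C\eps^3$, and Lemma \ref{lem:cubes} gives $z_j\ge-o(\eps^3)$ uniformly. By \eqref{eq:zero} and Lemma \ref{lem:dual}, $\inf_{\cM}\Sigma=0$.

In Steps 1--4 we consider any sequence of laws $Q$ with $\Sigma(Q)=O(\eps^2)$. We show that all such sequences produce the same second-order term. Step 5 optimizes over $Q$.

\medskip\noindent\textbf{Step 1 (Limits of block sums).} Let $\varphi(t,y)$ be a Borel function that is continuous outside a Lebesgue null set and bounded by $Ce^{C|y|}$. We claim that
\begin{equation}\label{eq:lln}
\E\sum_j\varphi(t_j,y_j)\,\eps^2\quad\text{and}\quad\E\sum_j\varphi(t_j,y_j)\,\Delta q_j\quad\text{both tend to}\quad\int_0^v\E\varphi(t,B_t)\,dt.
\end{equation}
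For smooth $\varphi$ of compact support, the first limit follows from \eqref{eq:first}. The two sums differ by $O(\eps)$, by summation by parts, since $|q_{k_j}-t_j|\le\eps^2$ and $\E|y_{j+1}-y_j|\le C\eps$. Both sums are integrals against positive measures with bounded exponential moments, so the portmanteau theorem gives the general case.

For $t<v$, the function $A_t=P_{v-t}\cA g$ is real analytic. It is not identically zero, because Gaussian convolution is injective on functions of exponential growth. Thus $\{(t,y):A_t(y)=0\}$ is closed and null, and \eqref{eq:lln} implies
\begin{equation}\label{eq:small}
\lim_{\gamma\downarrow0}\ \limsup_{\eps\to0}\ \eps^2\sum_jQ(|a_j|\le\gamma)=0.
\end{equation}

The lower bound on $z_j$ and $\Sigma(Q)=O(\eps^2)$ give $\E\sum|a_j||z_j|=o(\eps)$. Splitting according to whether $|a_j|\le\gamma$ and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:z}
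\E\sum_j|z_j|=o(\eps).
\end{equation}
Hence $\E\sum\varsigma_jc_j=\Omega_0+o(\eps)$. By \eqref{eq:riemann} and Lemma \ref{lem:cubes},
\[
\E\sum_j\sum_{k_j<k\le k_{j+1}}r_k^2\,(J_j-\varsigma_jr_k)=o(\eps).
\]
All terms here are nonnegative, and $0\le J_j^2-r_k^2\le2J_j(J_j-\varsigma_jr_k)$. Writing $d_j$ for the sum of $r_k^4$ over block $j$, we deduce
\begin{equation}\label{eq:cd}
\E\sum_j|c_j-\eps\beta(t_j)\varsigma_j\Delta q_j|=o(\eps),\qquad\E\sum_j|d_j-\eps^2\beta(t_j)^2\Delta q_j|=o(\eps^2).
\end{equation}
The summands in the three sums of \eqref{eq:z} and \eqref{eq:cd} are bounded by $C\eps^3$, $C\eps^3$ and $C\eps^4$, respectively. By the Cauchy--Schwarz inequality, these estimates therefore remain true after inserting weights that are uniformly bounded in $L^2(Q)$.

\medskip\noindent\textbf{Step 2 (Fourth-order expansion).} Let $x_j$ be the sum of $r_k$ over block $j$, and put $a_j'=DA_{t_j}(y_j)$ and $b_j=\cB P_{v-t_j}g(y_j)$. Apply \eqref{eq:taylor} to $V_k=P_{v+\eps^2-q_k}g(Y_k)$. In block $j$, the coefficients of $r_k^3$ and $r_k^4$ are
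\[
a_j+a_j'\sum_{k_j<i<k}r_i+O(\eps^2)\qquad\text{and}\qquad b_j+a_j'+O(\eps).
\]
The martingale property gives $\E_j\sum_kr_k^3\sum_{k_j<i<k}r_i=\E_j(x_jc_j-d_j)$. Moreover,
\begin{equation}\label{eq:da}
a_{j+1}=a_j+a_j'x_j+O(\eps^2).
\end{equation}
The terms $a_j'd_j$ cancel, so $\E(V_{k_{j+1}}-V_{k_j})=\E(a_{j+1}c_j+b_jd_j)+O(\eps^5)$.

At the two ends of the horizon,
\[
V_0=\pbs+\eps^2P_vLg(0)+O(\eps^4),\qquad V_K=g(Y_K)+(v+\eps^2-q_K)Lg(Y_K)+O(\eps^4).
\]
By \eqref{eq:first}, $\E Lg(Y_K)=P_vLg(0)+O(\eps)$. Therefore
\begin{equation}\label{eq:four}
\E g(Y_K)=\pbs+\E[(q_K-v)Lg(Y_K)]+\E\sum_j(a_{j+1}c_j+b_jd_j)+O(\eps^3).
\end{equation}
By \eqref{eq:lln}, \eqref{eq:cd} and $\int_0^v\beta^2=2v/3$,
\begin{equation}\label{eq:quartic}
\E\sum_jb_jd_j=\tfrac{2v}3\,\cB P_vg(0)\,\eps^2+o(\eps^2).
\end{equation}

\noindent\textbf{Step 3 (The cubic term).} Let $e_j=|a_{j+1}|-\varsigma_ja_{j+1}$. Then
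\[
0\le e_j\le2|a_{j+1}-a_j|\,\mathbf 1\{|a_j|\le|a_{j+1}-a_j|\}.
\]
Since $a_{j+1}-a_j=O(\eps)$, the Cauchy--Schwarz inequality and \eqref{eq:small} give $\eps^3\sum_j\E e_j=o(\eps^2)$. Using $\varsigma_jc_j=\mu_j+\chi_j-\chi_{j+1}-z_j$ and summing by parts, we find
\[
\sum_ja_{j+1}c_j=\sum_j\mu_j|a_{j+1}|-\sum_j|a_{j+1}|z_j+\sum_j\chi_j\varsigma_j(a_{j+1}-a_j)+\sum_j(\chi_j-\varsigma_jc_j)e_j .
\]
The fourth sum on the right has expectation $o(\eps^2)$. The third has expectation $O(\eps^3)$, by \eqref{eq:da}, $\E_jx_j=0$ and $|\chi_j|\le2\eps^3$. The second has expectation $\Sigma(Q)+o(\eps^2)$, by \eqref{eq:z} with weights $|a_{j+1}-a_j|/\eps$. Thus
\begin{equation}\label{eq:cubic}
\E\sum_ja_{j+1}c_j=\sum_j\mu_j\,\E|a_{j+1}|-\Sigma(Q)+o(\eps^2).
\end{equation}

\noindent\textbf{Step 4 (The first-order bias of $\E|a_i|$).} Fix $t\in(0,v)$ and define $i$ by $t\in[t_{i-1},t_i)$. By \eqref{eq:kato}, the norms $\||A_{t_i}|\|_2$ are uniformly bounded. Applying \eqref{eq:second} to the payoff $|A_{t_i}|$ gives
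\[
\frac{\E|a_i|-\alpha(t_i)}\eps=\sum_{j<i}\E\Big[\big(\cA P_{t_i-t_j}|A_{t_i}|\big)(y_j)\,\frac{c_j}\eps\Big]+O(\eps\ell\,t^{-1/2}).
\]
By \eqref{eq:sup}, the $j$th term is at most $C\eps^2G_j(t_i-t_j)^{-1/2}$ in absolute value. So the whole expression is bounded by $Ct^{-1/2}$. For fixed $\gamma<t/2$, the terms with $t_j>t-\gamma$ contribute at most $C\sqrt{\gamma/t}$ in the limit.

In the remaining terms we may replace $t_i$ by $t$, at a total cost $o(1)$. Apply \eqref{eq:cd} and \eqref{eq:lln} to them, and then let $\gamma\downarrow0$. This gives
\[
\frac{\E|a_i|-\alpha(t_i)}\eps\longrightarrow\int_0^t\beta(s)\,\E\Big[\sgn\big(A_s(B_s)\big)\big(\cA P_{t-s}|A_t|\big)(B_s)\Big]ds.
\]
By dominated convergence, the limit also holds in $L^1(0,v)$, so \eqref{eq:weak} applies. Set $\Lambda'=\sum_j\mu_j\alpha(t_{j+1})$. Combining this limit with \eqref{eq:four}--\eqref{eq:cubic}, we obtain
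\begin{equation}\label{eq:final}
\E g(Y_K)=\pbs+\Lambda'+\E[(q_K-v)Lg(Y_K)]-\Sigma(Q)+\Xi(g)\eps^2+o(\eps^2).
\end{equation}

\noindent\textbf{Step 5 (Optimization).} We claim that
\begin{equation}\label{eq:writer}
\varrho^w(0)=\pbs+\Lambda'+\delta\,P_v|Lg|(0)+\Xi(g)\eps^2+o(\eps^2).
\end{equation}

For the upper bound, choose $Q$ with $\E g(Y_K)\ge\varrho^w(0)-\eps^3$. The coherent case of \eqref{eq:uniform} with $p=3$, together with $\inf_\cM\Sigma=0$, shows that $\Sigma(Q)=O(\eps^2)$. Hence \eqref{eq:final} applies. We conclude using $\Sigma(Q)\ge0$, $|q_K-v|\le\delta\le\eps^2$, and $\E|Lg(Y_K)|\to P_v|Lg|(0)$, which follows from \eqref{eq:first}.

For the lower bound, choose $Q$ with $\Sigma(Q)\le\eps^3$ and modify it after date $k_{n-2}$. Give all later returns independent fair signs. Choose their sizes so that $q_k=u_k$ if $Lg(y_{n-2})\ge0$, and $q_k=\max\{q_{k_{n-2}},l_k\}$ otherwise. The modified law belongs to $\cM$. Since $q_{k_{n-2}}\le v-\eps^2\le l_K$, it satisfies $q_K-v=\delta\sgn Lg(y_{n-2})$. It follows that
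\[
\E[(q_K-v)Lg(Y_K)]=\delta P_v|Lg|(0)+o(\eps^2).
\]
Only two blocks were changed, so $\Sigma(Q)=O(\eps^3)$. Now \eqref{eq:final} proves \eqref{eq:writer}.

Finally, apply \eqref{eq:writer} to $-g$ to obtain $\varrho^b(0)$. The terms $\Lambda'$ and $\delta P_v|Lg|(0)$ are unchanged, while $\pbs$ and $\Xi$ change sign. Formula \eqref{eq:mid} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:cal}}

Write $r_k=\exp(\mu T/K+\sqrt{v/K}\,\xi_k)-1$, where the $\xi_k$ are independent standard normal variables. Then $Kr_k^2/v=\xi_k^2+\vartheta_k$. The $\vartheta_k$ are independent and have variance $O(1/K)$. Their mean is also $O(1/K)$, because the term of order $K^{-1/2}$ is odd in $\xi_k$. By Kolmogorov's inequality, the maximal absolute partial sum of the $\vartheta_k$ is bounded in probability.

Put $X_k=\sum_{i\le k}(\xi_i^2-1)/\sqrt2$ and $x_K=\sqrt{2\log\log K}$. The number $\Gamma$ is a fixed quantile of
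\[
\max_{s\le I}\frac{|q_{sN}-sh|}{\sqrt{sN}}=\frac{\sqrt2\,v}K\Big(\max_{s\le I}\frac{|X_{sN}|}{\sqrt{sN}}+o_{\mathbb P}(1)\Big).
\]
It therefore suffices to show that the last maximum, divided by $x_K$, tends to $1$ in probability. The upper bound follows from the law of the iterated logarithm, since $N\to\infty$.

For the lower bound, fix an integer $b\ge2$ and $\theta\in(0,1)$. The increments $X_{b^iN}-X_{b^{i-1}N}$, for $1\le i\le\log_bI$, are independent, and their number is of order $\log K$. By the Berry--Esseen theorem, each exceeds $\theta x_K$ standard deviations with probability at least $(\log K)^{-\theta^2-o(1)}-CN^{-1/2}$. With probability tending to one, at least one of them does so and the upper bound holds. For that index,
\[
\frac{X_{b^iN}}{\sqrt{b^iN}}\ge x_K\Big(\theta\sqrt{1-1/b}-\frac2{\sqrt b}\Big).
\]
Letting $\theta\uparrow1$ and $b\to\infty$ gives $\Gamma\sim2v\sqrt{\log\log K}/K$. Hence $\delta\sim2v\sqrt{(\log\log K)/K}$, while $h=v/\sqrt K$. This proves \eqref{eq:regime} and the formula for $\eps^2\sim2\delta$. \qed

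\end{document}
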